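# How Slowly Can Memoryless Algorithmic Collusion Fall? A Sharp Exponent for Three-Action Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Memoryless Q-learners in a Bertrand-style game eventually reach the Nash equilibrium as exploration vanishes. This paper bounds the worst-case expected number $T$ of explorations they need, for a fixed learning rate in $(0,1)$ and a discount factor $\delta\to1$. We construct a three-action game in which $\log T=(1-\delta)^{-1/2+o(1)}$, and prove that no three-action game has a larger exponent. For any fixed number of actions the exponent is below one, and in Bertrand competition it is at most $2/3$. The example, which uses an exact equality between payoffs, also reverses the long-run prediction. At every exploration rate between $\exp(-c(1-\delta)^{-1/2})$ and $(1-\delta)^{10}$, both algorithms charge the highest price almost all the time, from any initialization.

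## 1 Introduction

Pricing algorithms can sustain high prices without remembering past play. Xu and Zhao (2026) show that in Bertrand-style games this collusion is temporary: with the other parameters fixed, the Nash equilibrium is the only long-run outcome of Q-learning as the exploration rate $\varepsilon$ tends to zero. In their simulations, however, the delay grows explosively with the discount factor $\delta$. They describe it with a fitted random walk, whose extrapolation makes the logarithm of the convergence time proportional to $(1-\delta)^{-1.56}$.

Two questions remain. How long can the delay be? And how small must $\varepsilon$ be before the Nash prediction applies? Their selection theorem gives no rate in $\delta$ for either.

We give three results. Write $h=1-\delta$, fix a learning rate in $(0,1)$, and let $T$ be the worst-case expected number of isolated explorations needed to reach Nash play.

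First, we exhibit a three-action game with $T\ge\exp(c/\sqrt h)$. The selection theorem therefore cannot be strengthened to a polynomial, or even quasi-polynomial, guarantee.

Second, we prove that $\log T\le Ch^{-1/2}\log^3(1/h)$ in every three-action Bertrand-style game, so the exponent is sharp. With $K$ actions the exponent is at most $1-1/(2K)$, and in Bertrand competition it is at most $2/3$ for every $K$. Thus no fixed game in the class has a delay exponential in $1/h$.

Third, in our example the highest price is the long-run outcome whenever $\exp(-c/\sqrt h)\le\varepsilon\le h^{10}$. Collusion still breaks down, but it is rebuilt much faster than it is destroyed.

In the example, winning at the lowest price pays exactly as much as sharing the highest price. A firm that is undercut can retreat to the lowest price, where its Q-value barely moves. The deviator uses up its advantage, and both firms then return to the highest price. The main difficulty is to prove that they return *in the same period*, whatever their Q-values.

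**Related literature.** The closest work is Xu and Zhao (2026), which extends the stochastic stability analyses of Waltman and Kaymak (2007) and Dolgopolov (2024). We use their model and their device of letting one player explore while the other's Q-values erode. The fact that abandoned Q-values cannot rise under greedy play also comes from this line of work. Their descent argument is qualitative. Ours measures each descent and changes the explorer along the way. The waiting-time bounds of Ellison (2000) give the order in $\varepsilon$, whereas we study the coefficient.

That joint disappointment can restore cooperation is the idea behind aspiration learning (Karandikar, Mookherjee, Ray and Vega-Redondo 1998). Compte (2023) observes such re-coordination in simulations of Q-learning, and Banchio and Mantegazza (2023) study coupled Q-values in a continuous-time limit. We bound re-coordination along every path of the discrete process in our example. Liu, Xu and Zhao (2026) and Meylahn and Schäfer (2026) study long-run cooperation with one period of memory. Our moment estimate is a standard drift argument in the style of Hajek (1982).

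## 2 Model

Two players repeatedly play a symmetric game with actions $1,\dots,K$ and payoff $u(a,b)$ for $a$ against $b$. The lower action *wins* and the higher one *loses*. The class is that of Xu and Zhao, with the losing payoff normalized to zero.

**Assumption 1 (Bertrand-style games).**

1. $0<u(1,1)<\dots<u(K,K)$.
2. $u(a,b)=0$ if $a>b$.
3. Each $a>1$ has some $b<a$ with $u(b,a)>u(a,a)$.
4. $u(a,b)$ is nondecreasing in $b$.

**Example 1 (Posted prices).** Such a game has *posted prices* if $u(a,b)=w_a$ for all $b>a$, where $w_1<\dots<w_{K-1}$. Bertrand competition below the monopoly price and the first-price auction are of this form.

**Example 2 (The slow game).** The game $\Gamma^*$ has actions $L=1$, $M=2$, $H=3$ and the following row payoffs. It satisfies Assumption 1 and has posted prices.

| | $L$ | $M$ | $H$ |
|---|---|---|---|
| $L$ | $10^{-4}$ | $1$ | $1$ |
| $M$ | $0$ | $10^{-2}$ | $1.1$ |
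| $H$ | $0$ | $0$ | $1$ |

**Updating rule.** Fix $\alpha\in(0,1)$. In each period each player independently *explores* with probability $\varepsilon$, drawing a uniform action. Otherwise she plays a *greedy* action, one with the highest Q-value, and breaks ties uniformly. After playing $a$ against $b$ she sets
$$Q_i^a\leftarrow(1-\alpha)Q_i^a+\alpha\Big(u(a,b)+\delta\max_{a'}Q_i^{a'}\Big).$$
Put $v(a,b)=u(a,b)/h$, and let $V$ be the set of these numbers. For a greedy action the update is $Q\leftarrow Q+\alpha h\,(v(a,b)-Q)$, with *fixed point* $v(a,b)$.

As in Xu and Zhao, values lie on a finite grid in $[0,\bar u/h]$, where $\bar u\ge\max u$, and $Q_i^1\ge v(1,1)$. Quantitative bounds require a specified precision. Fix any $k_0\ge2$. The grid contains $V$ and $\bar u/h$, and each closed subinterval of length $h^{k_0}$ contains at least one and at most a fixed number of grid points. Updates are rounded to an adjacent grid point by a fixed rule. Greedy updates are rounded toward their fixed point.

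Throughout, $h$ is sufficiently small. The positive constants $c,C$ may change from line to line. They may depend on the game, $\alpha$, $\bar u$ and the precision, but not on $h$ or $\varepsilon$.

**Convergence time.** The following is Proposition 1 of Xu and Zhao. Appendix A verifies it for our rounding rule.

**Proposition 1.** *Greedy play is almost surely absorbed. At an absorbing state both players have the same unique greedy action $a$, with value $v(a,a)$.*

As $\varepsilon\to0$, explorations occur one at a time at absorbing states. This gives the *exploration chain*: a uniformly chosen player explores once, and greedy play then runs until absorption. Let $T$ be the expected number of steps until the absorbing action is $1$, maximized over initial absorbing states. Up to a factor of two, this is the $\varepsilon\to0$ limit of the normalized convergence time of Xu and Zhao, from the worst such state.

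## 3 Convergence Time and Long-Run Behavior

### 3.1 Convergence Time

**Theorem 1.**

1. *In $\Gamma^*$, $T\ge\exp(c/\sqrt h)$. More precisely, start at an absorbing state with action $H$ and $Q_i^L\ge1/h-\alpha$ for both players. With probability at least $1-\exp(-c/\sqrt h)$, the exploration chain stays at action $H$ for $\exp(c/\sqrt h)$ steps.*
2. *For every $k$ there is $\theta>0$ such that $T\ge h^{-k}$ in every three-action Bertrand-style game with $u(H,H)=1$ and payoffs within $\theta$ of those of $\Gamma^*$.*

**Theorem 2.** *Under Assumption 1,*
$$\log T\le C\,h^{-1+1/m}\log^3(1/h),$$
*where one may take*

1. *$m=2K$ in every game;*
2. *$m=3$ under posted prices;*
3. *$m=2$ if $K\le3$, or under posted prices if no $w_b$ equals $u(a,a)$ for any $a<K$.*

**Corollary 1.** *In $\Gamma^*$, $\log T=h^{-1/2+o(1)}$. No three-action Bertrand-style game has a larger exponent.*

**Proof Sketch.** In $\Gamma^*$, while the values of $L$ are within $c/\sqrt h$ of the collusive value, a price war lowers them by only a constant. One exploration of $L$ repairs a fixed fraction of the explorer's accumulated loss. Escape therefore needs an exponentially unlikely run of explorations.

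For Theorem 2 we prescribe a sequence of price wars, each with probability at least $h^C$. Progress is fast unless a player's second-highest value is near a point of $V$. Near such a point we still obtain constant progress per war. Balancing the two regimes gives the exponent. The proofs are in Appendices B and C.

### 3.2 Long-Run Behavior

**Theorem 3.** *In $\Gamma^*$, let $\exp(-c/\sqrt h)\le\varepsilon\le h^{10}$. From every initial state, almost surely, the long-run frequency of $(H,H)$ is at least $1-\sqrt\varepsilon$.*

For fixed $h$, Theorem 1 of Xu and Zhao says that the frequency of $(L,L)$ tends to one as $\varepsilon\to0$. Theorem 3 shows that this limit need not be a good approximation until $\varepsilon$ is smaller than $\exp(-c/\sqrt h)$. This holds even if learning starts at the Nash state.

## 4 The Re-coordination Mechanism

### 4.1 The Ideal Dynamics

In $\Gamma^*$, measure values from the collusive level by $z_i^a=(Q_i^a-1/h)/\alpha$. Up to rounding, a greedy update adds $u-1-\alpha hz$. Dropping the last term gives the *ideal increments*:

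| Outcome | loss | $LL$ | $MM$ | $L$ wins | $M$ wins | $HH$ |
|---|---|---|---|---|---|---|
| Increment | $-1$ | $-0.9999$ | $-0.99$ | $0$ | $0.1$ | $0$ |

The value of $L$ falls only in $LL$ periods. The next lemma limits their number.

**Lemma 1.** *There are absolute constants $\theta_0,C>0$ with the following property. Consider greedy play, with arbitrary tie-breaking, in which each update is within $\theta_0$ of its ideal increment. Suppose it starts with an $LL$ period at which $z_i^L-z_i^H\le Y$ for both players, and contains no $HH$ period. Then it contains at most $C(1+Y)$ periods of $LL$.*

### 4.2 Interpretation

Each $LL$ period lowers both values of $L$ by almost one, which prompts both players to try their other actions. The payoffs $10^{-4}$, $10^{-2}$ and $1.1$ change the order of these trials at three different speeds. The players cannot stay out of step at all three.

The exponent has a simple heuristic explanation. If the values of $L$ are at depth $D$, a war lasts about $D$ periods, and winning with $L$ adds about $hD$ per period. The damage done by a war is thus of order $1+hD^2$. It begins to compound only when $D\approx h^{-1/2}$.

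## 5 Application

**Bertrand competition.** The baseline simulation of Xu and Zhao has 100 posted prices. Theorem 2 gives $\log T\le Ch^{-2/3}\log^3(1/h)$ for that game, so their fitted exponent $1.56$ cannot persist as $\delta\to1$. Our constants are large, and this does not dispute their fit over the simulated range.

**Scope.** The equality $u(L,H)=u(H,H)$ is special but natural. With unit demand and zero cost, it holds for a price equal to half the highest price. However, $\Gamma^*$ also makes ties at low prices very unprofitable, and we do not prove a lower bound for equally split ties. We also leave open the exact worst-case exponent for $K\ge4$, and whether the lower endpoint in Theorem 3 is sharp.

## Appendix A: Greedy Play

A player's *floor* is her second-highest value, counted with multiplicity. Her *lead* is her highest value minus her floor. Two facts follow from the updating rule.

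**(F1)** A greedy update changes a value by at most $C$. It does not pass its fixed point, and it multiplies the distance to that point by at most $1-\alpha h$. Put $N=Ch^{-1}\log(1/h)$. For $v\in V$, any $N$ successive greedy updates of a value with fixed point $v$ bring it to $v$. If their fixed points are at most $v$, they bring it to $v$ or below. A greedy loss lowers a value by at least $\alpha u(1,1)$.

**(F2)** While a player is greedy, neither her floor nor the sum of her $K-1$ lowest values increases. When she changes action, all her values are at most her previous floor.

Call a state *settled at $a$* if $a$ is greedy for both players and both its values are at most $v(a,a)$.

**Lemma 2.** *Greedy play reaches a settled state within $(CN)^K$ periods.*

*Proof.* Let $n_a$ count the periods before settling in which some action above $a$ is played, so $n_K=0$. An unsettled $(a,a)$ period has $Q_i^a>v(a,a)$ for some $i$. This excess can grow only when $a$ wins, so by (F1) there are at most $2N(1+n_a)$ such periods.

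Each loss with $a$ lowers its value by at least $c$. The value has range $C/h$ and rises only in wins and in $(a,a)$ periods. Hence $1+n_{a-1}\le CN(1+n_a)$. Iterate down to $n_0$. ∎

*Proof of Proposition 1.* From a state settled at $a$, breaking ties for $a$ brings both its values to $v(a,a)$. Suppose player $j$ then has another greedy action $b$. Let her favor $b$, and let her opponent favor $a$.

If $u(b,a)<u(a,a)$, then $Q_j^b$ falls. Otherwise $b<a$, and $j$ keeps $b$ until the opponent's value of $a$ falls strictly below the opponent's floor. In both cases a sum in (F2) strictly decreases, which can happen only finitely often. So every state leads with positive probability to a state of the stated form, and these are absorbing. ∎

## Appendix B: Proofs of the Lower Bounds

### B.1 Proof of Lemma 1

*Step 1: reduction to the ideal dynamics.* Take $\theta_0\le0.01$. Consider $t$ periods that start with $LL$ and contain no other $LL$. Each lowers the sum of the six values by at least $0.8$. Every value starts at or below its owner's $z^L$ and is played only when it is at least the current $z^L$. So no value falls by more than $2+\theta_0(t+1)$. It follows that $t\le20$.

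From one $LL$ period to the next, $z_i^L-z_i^H$ therefore falls by at least $0.7$ if $i$ does not play $H$. If she does, it ends below $2$. Hence it suffices to treat $Y=2$.

Suppose paths with $5\cdot10^4$ periods of $LL$ exist for arbitrarily small $\theta_0$. Translate each player's values so that initially $z_i^L=0$. We may assume $z_i^M\ge-10^5$, since a lower value is never played. Along a subsequence the action sequence is constant and the initial values converge. The limit is a path of the ideal dynamics, with some tie-breaking and no $HH$. We show that this is impossible.

*Step 2: the values of $H$.* Put $\pi=10^{-4}$ and $\sigma=10^{-2}$. A *cycle* starts just after an $LL$ period and ends with the next one. At its start, let
$$x_i=z_i^H-z_i^L,\qquad y_i=z_i^M-z_i^L.$$
Both are at most $1-\pi$. If one is negative, its action is not played in the cycle and it rises by $1-\pi$. Once it is at least $-\pi$, it remains so. Each player plays $H$ at most once per cycle.

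From the third cycle on, $x_i\in[-\pi,1-\pi]$, and $x_i$ changes by $-\pi$ modulo $1$ per cycle. Any two points of $\mathbb R/\mathbb Z$ lie in an arc of length $1/2$. So each full rotation gives a run of 200 cycles with $x_1,x_2\in[0.4,0.96]$.

Call player $i$ *active* if $y_i\ge-\pi$. Each player changes status at most once, so among three disjoint runs there is one with no change. Fix that run. Within it, a player with $y_i<0.4$ opens the cycle with $H$.

*Step 3: in one of the first 91 cycles, some player is inactive or has $y_i\in(0,0.3]$.* Suppose not. Let $\phi_i\in(0.3,1]$ be congruent to $y_i$ modulo $1$.

In a cycle, a player wins with $M$ at most once, and $MM$ occurs at most twice. So the step of $\phi_i$ modulo $1$ is either $-\pi$ or in $[\sigma-\pi,0.12]$, and it is of the second kind whenever $MM$ occurs. No step wraps past $1$, since it would land in $(0,0.3]$.

If both $y_i>0$, then $MM$ occurs. Indeed, the first player to choose $L$ must have lowered her value of $M$, and until then only $MM$ can do so.

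If $y_i\le0$, then $\phi_i\ge1-\pi$. Since $91\pi<\sigma-\pi$, any positive step in the remaining cycles would wrap, so all her remaining steps equal $-\pi$. Each player therefore has $y_i\le0$ at most twice.

Thus $MM$ occurs in at least 86 of the first 90 cycles. Then $\phi_1$ rises by at least $86(\sigma-\pi)-4\pi>0.7$, a contradiction.

*Step 4.* Say player 1 is inactive or has $y_1\in(0,0.3]$. She opens with $H$. As there is no $HH$, player 2 opens with $M$, and $y_2\ge0.4$.

An inactive player 1 then plays $L$ for the rest of the cycle. An active one plays $MM$ once and then $L$, so $y_1$ rises by $\sigma-\pi$. In either case the same description holds for eight consecutive cycles.

In each of them $y_2$ changes by $0.1-\pi$ or $0.11-\pi$ modulo $1$. It cannot wrap, because it must remain at least $0.4$. Seven such steps take it above $1$, a contradiction. ∎

### B.2 A Single Price War

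Consider a three-action game with $u(H,H)=1$ and payoffs within $\theta$ of $\Gamma^*$. With $\bar z_i=\max_az_i^a$, every update takes the form
$$z_i^a\leftarrow(1-\alpha)z_i^a+\alpha\delta\bar z_i+u-1,\tag{1}$$
with rounding error at most $h$. Define
$$d_i=(-z_i^L)^+,\qquad D=\max_id_i,\qquad X=1+\max_i\max\{|z_i^L|,|z_i^H|,z_i^M\}.$$
Call $X$ the *size* of the state, and put $B=h^{-1/2}$. Any period raises $X$ by at most $C$. While $X\le B$, greedy updates are within $\bar\theta=\theta+2\sqrt h$ of their ideal increments. A *collusive state* is an absorbing state with action $H$. Constants in B.2 and B.3 are uniform over small $\theta$.

**Lemma 3.** *Run greedy play from a state of size $X_0\le B$, and stop if the size exceeds $B$. Assume either that*

*(a) $\theta$ is small and the initial state results from a single exploration at a collusive state; or*

*(b) $\theta=0$.*

*Outside an event of probability $e^{-c/h}$, play reaches a collusive state or is stopped within $h^{-2}$ periods, and the size stays below $CX_0$. In case (a), each $d_i$ also rises by at most $C(1+\bar\theta X_0)$.*

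*Proof.* Call a state *locked* if both players have $H$ as their unique greedy action and have negative floors in $z$-units. From there, play reaches a collusive state within $N$ periods and the size does not grow. If both floors are negative, one $HH$ period produces a locked state.

Take any initial segment of play, up to locking or stopping. Let $X^*$ be its largest size. Let it have $n$ periods of $HH$ and $W$ other periods, of which $J$ are $LL$.

An $HH$ period raises the sum of the six values by at most $4hX^*$. Any other period lowers it by at least $0.8$. No value falls by more than $2X^*+2$ in total. Hence
$$W\le CX^*(1+hn).\tag{2}$$

In an unlocked $HH$ period, either some $z_i^H>0$ or some player has a tie. By (F1) the first happens at most $2N$ times, and never in case (a).

Call a period a *tie period* if $H$ is greedy for both players and someone has a tie. It fails to be $HH$ with conditional probability at least $1/2$. Up to the $\lceil1/h\rceil$-th tie period, (2) gives $W\le CB\log(1/h)=o(1/h)$. By Azuma's inequality, that many tie periods occur with probability at most $e^{-c/h}$. This is the exceptional event.

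Until it occurs, $n+W+N\le h^{-2}$. Moreover $W\le CX^*$ in case (a), and $W\le CX^*\log(1/h)$ in case (b). In both cases $\bar\theta W/X^*$ is as small as we wish.

Let $U$ and $Y$ be the initial values of $\max_i(z_i^L)^+$ and $\max_i(z_i^L-z_i^H)^+$. Each $LL$ period lowers $z_i^L$ by $0.9999$, and its other changes total at most $\bar\theta W$. So after $C(1+U+\bar\theta W)$ periods of $LL$, both floors are negative, and the next $HH$ locks.

Also $z_i^L-z_i^H\le Y+2+\bar\theta W$ throughout, since $z_i^H$ falls only when $H$ is greedy. Lemma 1 now gives
$$J\le C(1+U+Y+\bar\theta W).\tag{3}$$

Thus $|z_i^L|\le C(X_0+\bar\theta W)$. The same bound holds for $|z_i^H|$, since $z_i^H$ never exceeds $X_0$ and is played only when it is at least $z_i^L$.

Each spell of $M$ starts at a value at most $X_0$, by (F2). During the spell the opponent's $z^H$ cannot rise. The value of $M$ rises, by at most $0.2$, only when that $z^H$ falls by at least $0.9$. Therefore $X^*\le C(X_0+\bar\theta W)$, which gives $X^*\le CX_0$.

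In case (a), (1) gives $U,Y\le2$. The rise in $d_i$ is at most $J+\bar\theta W$, so (3) gives the last claim. ∎

### B.3 Proof of Theorem 1

An *excursion* starts at a collusive state, waits for an exploration, and ends at the next collusive state. It *fails*, and stops, if the size exceeds $B$ or a greedy stretch meets the exceptional event of Lemma 3.

**Lemma 4.** *There is $c_1>0$ with the following property. Consider either the exploration chain with small $\theta$, or the process with $\theta=0$ and $0<\varepsilon\le h^{10}$. Let $4/\alpha\le p\le c_1/\bar\theta$, and in the second case let $p\le c_1\log(1/\varepsilon)$. Start at a collusive state with $D\le D_0:=3/(1-\alpha)$. The probability of a failure in the first $n$ excursions is at most $nf$, where*
$$f=(Cp\sqrt h)^p+Ce^{-c/h}.$$

*Proof.* Let $j$ be the number of explorations in an excursion after its first one, including a simultaneous one. In the exploration chain $j=0$. Otherwise each greedy stretch lasts at most $h^{-2}$ periods, so
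$$\Pr(j\ge k)\le(3\varepsilon h^{-2})^k\le\varepsilon^{k/2}.$$
An exceptional event occurs in the excursion with probability at most $Ce^{-c/h}$. Without one, Lemma 3 bounds the size by $C^{j+1}(1+D)$, where $D$ is taken at the start.

Let $R=C_1p$ with $C_1$ large, and put $Z=\sum_i(R+d_i)^p$. Set $Z=0$ after a failure. Primes denote values at the end of the excursion.

Suppose $j=0$ and there is no failure. By (1) and Lemma 3(a), $d_i'\le d_i+\Delta$, where $\Delta=C(1+\bar\theta D)$. If $i$ explored $L$, then $d_i'\le(1-\alpha)d_i+\Delta$. Choose $C_1$ and $c_1$ so that $\Delta\le(R+D)/(500p)$. Each term of $Z$ then grows by at most $Z/250$.

With probability at least $1/7$, we have $j=0$ and the player with the larger $d_i$ explores $L$. If $D\ge R$, her term is then multiplied by at most
$$\Big(1-\frac\alpha2+\frac1{500p}\Big)^p\le\frac12,$$
so it falls by at least $Z/4$.

If $j\ge1$, then $Z'\le C_2^{jp}Z$. Take $c_1$ small enough that $C_2^p\le\varepsilon^{-1/4}$. These cases then contribute at most $2\varepsilon^{1/4}Z$ in expectation. Altogether,
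$$\mathbb E[Z'\mid\text{past}]\le\tfrac{49}{50}Z+(Cp)^p.$$
So $\mathbb EZ\le(Cp)^p$ at the start of every excursion.

The same sum over $j$ bounds the $p$-th moment of $C^{j+1}(1+D)$, on the event of no earlier failure, by $(Cp)^p$. By Markov's inequality this quantity exceeds $B$ with probability at most $(Cp\sqrt h)^p$. Sum over the excursions. ∎

For part 1 of Theorem 1, take $\theta=0$ and $p=c/\sqrt h$ with $c$ small. Then $f\le2e^{-p}$, and we take $n=\lceil e^{p/2}\rceil$.

For part 2, take $p=\max\{4/\alpha,2k+2\}$ and a small $\theta\le c_1/(2p)$. Then $f=O(h^{k+1})$, and $T\ge1/(4f)\ge h^{-k}$. ∎

### B.4 Proof of Theorem 3

**Lemma 5.** *In $\Gamma^*$ there is a constant $r$ such that, for $0<\varepsilon\le h^{10}$, the expected time from any state to a collusive state with $D\le D_0$ is at most $\varepsilon^{-r}$.*

*Proof.* We build a path from three kinds of pieces:

- $O(1)$ periods with prescribed actions, each of probability at least $(\varepsilon/3)^2$.
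- $O(1)$ stretches of at most $h^{-4}$ periods without exploration, each of probability at least $1/2$.
- $O(\log(1/h))$ *isolated explorations*, each of probability at least $c$. Here the next exploration from an absorbing state arrives within $1/\varepsilon$ periods, is a specified single one, and is followed by $N$ periods without exploration.

Such a path has probability at least $\varepsilon^C$ and length at most $\varepsilon^{-2}$. Repeated attempts then give the lemma.

*Step 1: reach an absorbing state.* By Lemma 2, greedy play settles at some $a$. Prescribe $(b,b)$ once for each $b<a$, and then $(a,a)$ a large constant number of times.

For $a>1$, let $\mu$ be the midpoint of $v(a-1,a-1)$ and $v(a,a)$. If initially $Q_i^a\ge\mu$, each $(b,b)$ leaves $Q_i^b$ strictly below $Q_i^a$. Otherwise her values stay below $\mu+C$, and each $(a,a)$ raises $Q_i^a$ by at least $c$, so $a$ becomes uniquely greedy.

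The state is again settled at $a$, and any tie is with a higher action of value $v(a,a)$. Continue greedily. Whenever someone has a tie, prescribe that one such player takes the higher action while her opponent takes $a$. This permanently lowers the tied value and keeps $a$ greedy for both. It happens at most four times, so play is absorbed within $CN$ periods.

*Step 2: reach a collusive state.* If $a\ne H$, let each player make $C\log(1/h)$ isolated explorations of $H$. Her value of $H$ approaches $\delta v(a,a)$ and stays below $v(a,a)$, while the opponent wins and keeps $a$. Both values of $H$ end within $C$ of $v(a,a)$. A constant number of prescribed $HH$ periods now locks the state. Wait for absorption.

*Step 3: lower the floors.* Prescribe the sequence $HL,LH,LL,MM$ three times. By (1), a played value becomes at most $\bar z_i+u-1+o(1)$. So each pass lowers $\bar z_i$ by at least $0.9$, while it lowers $z_i^H$ by at most $1+o(1)$.

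Now $\bar z_i\le-2.7$ and $z_i^H\ge-3.1$. One more $LL,MM$ puts the other values below $-3.6$. The state is locked. Wait for absorption.

*Step 4: repair the values of $L$.* Let each player make isolated explorations of $L$ as long as $d_i>D_0$. Each multiplies $d_i$ by $1-\alpha$, up to rounding, and leaves $z_i^L<-2$. The opponent's $z^H$ falls only to about $-1$, so $H$ remains uniquely greedy. At most $C\log(1/h)$ explorations are needed. ∎

To prove Theorem 3, put $n=\lceil\varepsilon^{-r}\rceil$ and $p=c_1\log(1/\varepsilon)$. If $\log(1/\varepsilon)\le c/\sqrt h$ with $c$ small, Lemma 4 applies and gives $f\le2\varepsilon^{r+1}$. Hence $nf\le1/2$.

Divide time into epochs. An epoch first reaches the set in Lemma 5. It then runs until $n$ excursions are complete or one fails.

In expectation at least $n/2$ excursions begin. Each starts with an expected wait of at least $1/(3\varepsilon)$ periods of $HH$. The remaining periods of the epoch number at most $4nh^{-2}$ in expectation.

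These bounds hold conditionally on the past. Since the state space is finite, epoch lengths have bounded conditional second moments. The martingale strong law therefore bounds the long-run frequency of profiles other than $HH$ by $24\varepsilon h^{-2}\le\sqrt\varepsilon$. ∎

## Appendix C: Proof of Theorem 2

### C.1 Rounds

For $a>1$, let $\psi(a)$ be the lowest action with $u(\psi(a),a)>u(a,a)$. Let $\Lambda$ be the set of values obtained from some $v(a,a)$ by successive greedy losses. By (F1), an interval of length $x$ in $[v(1,1),\infty)$ contains at most $C(1+x)$ points of $\Lambda$.

A *round* starts at an absorbing state with action $a>1$. It has an explorer $E$ and a passive player $P$. In successive steps of the exploration chain, $E$ explores $\psi=\psi(a)$. She keeps $\psi$ if it is greedy just after the exploration, and $P$ keeps $a$ as long as it is greedy. The round ends at the first absorbing state after $P$ abandons $a$.

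The explorations move $Q_E^\psi$ geometrically toward $u(\psi,a)+\delta v(a,a)\ge v(a,a)+c$. So $\psi$ becomes greedy within $C\log(1/h)$ steps, unless the round has already ended. Then $P$ loses until she abandons $a$. In either case she abandons it at a point of $\Lambda$ strictly below her floor.

We prescribe only a bounded number of tie-breaks per step. Thus a round has conditional probability at least $h^C$. Suppose that $n$ adaptively chosen rounds always reach action $1$, whatever the other tie-breaks. Then
$$T\le Cn\log(1/h)\,h^{-Cn}.\tag{4}$$
All counts below stop if action $1$ is reached.

**Lemma 6.** *With the same passive player, $C(1+x)$ rounds lower her floor by at least $x$.*

*Proof.* Within $K$ rounds some absorbing action $a$ recurs. After its first occurrence, $P$ abandons $a$ at some $\ell\in\Lambda$ strictly below her floor. The value stays at $\ell$ until she plays $a$ greedily again, at which time her floor is at most $\ell$. So every $K$ rounds her floor reaches or passes a new point of $\Lambda$. ∎

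**Lemma 7.** *Under greedy play, suppose one player holds $b<K$ with lead $x\ge C$, and all values of the responder are at most $y$, where $y>0$ and $y\notin V$. While $b$ is still held, one of the following occurs.*

1. *The responder's floor falls to at most $y-cxh(y-v)$, for some $v\in V$ below $y$.*
2. *She adopts an action $b'\le b$ with $v=v(b',b)>y$ and acquires a lead of at least $cxh(v-y)$. She retains this action and this much lead while her opponent plays actions at least $b$.*

*Proof.* By (F1), $b$ is held for $2t$ periods, where $cx\le t\le1/h$.

Suppose that in the first $t$ periods the responder plays some $b'$ with $v(b',b)>y$. Then $b'\le b$, and its value rises, so she keeps it. In $t$ periods it gains at least
$$\big(1-(1-\alpha h)^t\big)\big(v(b',b)-y\big)\ge cxh\big(v(b',b)-y\big).$$
Assumption 1(4) gives the last sentence of alternative 2.

Otherwise let $v$ be the largest $v(b',b)$ below $y$, which exists because $v(K,b)=0$. Some action is played at least $t/K$ times in those $t$ periods. Each play multiplies its excess over $v$ by at most $1-\alpha h$. At its last play it is her highest value, which gives alternative 1. ∎

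### C.2 Phases

At the start of a *phase*, let $S$ be the smaller of the two floors and $d=\operatorname{dist}(S,V)$. A player whose floor is $S$ is passive throughout. The phase ends after the first round that leaves some floor at most $S-\max\{d/2,1\}$.

Each dyadic range of distances from a point of $V$ is visited by $O(1)$ phases. So there are at most $C\log(1/h)$ phases. By (4), it suffices to show that each has at most
$$Ch^{-1+1/m}\log(1/h)\tag{5}$$
rounds.

Put $\lambda=C_*h^{1/m}$ with $C_*$ large. If $hd<\lambda$, Lemma 6 gives (5). Assume from now on that $hd\ge\lambda$.

*Step 1: three types of round.* Let $y\in(S-d/2,S]$ be the floor of $P$ at the start of a round, so $\operatorname{dist}(y,V)\ge d/2$. She takes at least $c(v(a,a)-y)$ losses before abandoning $a$. Meanwhile $Q_E^\psi$ moves toward $v(\psi,a)\ge v(a,a)+c/h$. Thus $E$ acquires a lead of at least $c(v(a,a)-y)$. Apply Lemma 7 with $P$ as responder.

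If alternative 1 occurs, the round has *type I*. The floor of $P$ falls by at least
$$ch\,(v(a,a)-y)(y-v)\ge cd,$$
because both distances are at least $d/2$ and their sum is at least $c/h$. So a phase has $O(1)$ rounds of type I.

Otherwise $P$ holds an action at most $\psi$ for as long as $E$ plays actions at least $\psi$. If $E$ never plays below $\psi$, the round has *type II* and ends at action $\psi$. If she does, it has *type III*, and we let $t^*$ be the first such period.

At an absorbing state with action $a$, put $G=\max_{b<a}Q_E^b$. A type II round leaves the values of $E$ below $\psi$ untouched. In a type III round, all her values are at most $G$ at time $t^*$, so her final floor is at most $G$. Hence $G$ does not increase along a *stretch*, meaning a maximal run of rounds in the phase without type I. There are $O(1)$ stretches.

*Step 2: within a stretch, $C(1+x)$ rounds lower $G$ by at least $x$.* Divide the stretch into blocks, each consisting of fewer than $K$ type II rounds followed by one type III round. Fewer than $K$ rounds are left over.

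Let $\hat a$ be a block's initial action. In the block, $E$ explores only actions below $\hat a$. Until $t^*$, her value of $\hat a$ changes only through greedy losses. Prescribe that until then she prefers $\hat a$ in a tie with an action below $\psi$. This takes at most one tie-break per round. At $t^*$, the value $Q_E^{\hat a}$ is then some $\ell\in\Lambda$ strictly below the block's initial $G$.

Among any $2^K$ consecutive blocks, two have the same initial action $\hat a$ with no larger initial action between them. This follows by induction on $K$, splitting at the largest action if it occurs only once.

Between the starts of these two blocks, $E$ does not explore $\hat a$. So she must play it greedily at value $\ell$, and after that round $G\le\ell$. Thus $G$ reaches or passes a new point of $\Lambda$ every $O(1)$ rounds, as claimed.

Write $e=\operatorname{dist}(G,V)$ at the start of a round. By Step 2, at most $C\lambda/h$ rounds of a stretch have $he<\lambda$.

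*Step 3: a chain of responses.* Among any $K$ consecutive rounds of a stretch, one ends at an action at least as high as its initial one. It has type III. It remains to count such rounds that have $he\ge\lambda$ and do not end the phase. In these rounds $G>S-d/2$.

At $t^*$, apply Lemma 7 to $E$, with bound $G$. Whenever alternative 2 occurs, the previous holder eventually changes action, since otherwise play would be absorbed at an action at most $\psi$. By (F2), her values are then at most $y$ if she is $P$, and at most $G$ if she is $E$. Apply the lemma again with the roles exchanged.

In alternative 2, $E$ always undercuts strictly. If she matched $b$, then $v(b,b)>G>S-d/2$, and so $v(b,b)>y$. Both floors would be below $v(b,b)$, and play would be absorbed at $b<a$.

The chain therefore reaches alternative 1 within $2(K-1)$ applications in all. The round lowers either $y$ or $G$ by at least $c\Pi/h$. Here $\Pi$ is the product of the opening factor $h(v(a,a)-y)$, which we assign to $P$, and one factor for each application. That factor is $h|v-y|$ if $P$ responds and $h|v-G|$ if $E$ responds. We claim that
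$$\Pi\ge c\lambda^{m-2}(hd)(he).\tag{6}$$
The argument below also bounds every partial product by $c\lambda^m$ from below. Each lead is therefore at least $cC_*^m$, which justifies the successive applications of Lemma 7.

*Step 4: proof of (6).* Each factor of $P$ is at least $hd/2$, and each factor of $E$ is at least $he$. Each player has at least one factor, and there are at most $2K$ in all. This proves (6) for $m=2K$.

Distinct points of $V$ are at least $c/h$ apart. So a factor of $P$ is at least $c$ unless its point $v$ is the one nearest to $S$. Likewise, a factor of $E$ is at least $c$ unless its point is the one nearest to $G$.

Under posted prices, the points of $E$ are distinct. They are winning values $w_b/h>G$ of distinct actions, together with at most one point below $G$. So her factors have product at least $c\,he$.

The points of $P$ are distinct diagonal values above $y$, distinct winning values above $y$, and at most one point below $y$. No point occurs more than twice, so her factors have product at least $c(hd)^2$. This proves (6) for $m=3$.

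For $m=2$ under posted prices, (6) follows in the same way unless the point nearest to $S$ occurs twice for $P$. By hypothesis that point is then $v(K,K)=w_b/h$, and $P$ wins with $b$ in the chain.

In this case $S-d/2<G<v(K,K)$. Hence $e\le3d/2$, and every other point of $V$ is at least $c/h$ from $G$. The factors of $E$ do not involve $v(K,K)$, since she does not also win with $b$ and her remaining point lies below $G$. Therefore $\Pi\ge c(hd)^2\ge c(hd)(he)$.

If $K\le3$, a round with $\psi=1$ has type I, since $y>v(1,1)$. A chain thus requires $a=3$ and $\psi=2$. Its only possible winning value is $v(1,2)$, which exceeds $v(2,2)$ by Assumption 1(3). The preceding argument applies unchanged.

*Step 5: counting.* By (6), each round counted in Step 3 lowers $y$ by at least $c\lambda^{m-1}d$ or lowers $G$ by at least $c\lambda^{m-1}e$.

The first can happen at most $C\lambda^{1-m}$ times in a phase. The second can happen at most $C\lambda^{1-m}$ times per stretch in each dyadic range of $e$. So the phase has at most
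$$C\big(\lambda/h+\lambda^{1-m}\log(1/h)\big)\le Ch^{-1+1/m}\log(1/h)$$
rounds. This is (5), and Theorem 2 follows. ∎
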